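\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Convergence and Worst-Case Complexity of the Original L-BFGS-B Method on Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the \texttt{L-BFGS-B} method, as published by Byrd, Lu, Nocedal and Zhu in 1995 and in exact arithmetic, on nonconvex problems with finite or infinite bounds. If the objective is continuously differentiable and the initial level set is compact, we prove that the iterates have a stationary limit point, for every memory size $p$. No restarts are needed, and the memory can be kept while integer variables are changed between steps. For Lipschitz gradients, we then determine how many iterations are needed to bring the projected gradient below $\eps$, in the worst case over the dimension and the admissible stepsizes. The answer is $\Theta(\eps^{-4})$ on boxes of bounded diameter ($p\ge2$) and $\eps^{-\Theta(p\log p)}$ without bounds ($p\ge6$). When finite and infinite bounds are both present, no estimate in terms of the usual problem constants exists ($p\ge2$). The problem constants in our examples depend on $p$ and on the threshold of the update test. The later Fortran releases, which use a different test, are not covered.
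\end{abstract}

\noindent\textbf{MSC:} 90C26 $\cdot$ 90C53 $\cdot$ 90C60 $\cdot$ 90C11

\section{Introduction}
We are concerned with problems of the form
\begin{equation}\label{eq:prob}
\min\; f(x,z)\qquad\text{s.t. } x\in\Omega_x=\{x\in\R^n\mid l\le x\le u\},\quad z\in\Omega_z,
\end{equation}
where the entries of $l$ and $u$ may be infinite and $\Omega_z\subset\mathbb Z^m$ is a finite box. The purely continuous case $m=0$ is included. We set $\Omega=\Omega_x\times\Omega_z$. Throughout, we assume that $f(\cdot,z)$ is continuously differentiable for every $z$ and that, for the starting point $(x_0,z_0)$, the level set
\[
\mathcal L=\{(x,z)\in\Omega\mid f(x,z)\le f(x_0,z_0)\}
\]
is compact. Convexity is never assumed. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\Pi$ for the projection onto $\Omega_x$. Stationarity in $x$ is measured by
\[
\chi(x,z)=\|\Pi(x-\nabla_xf(x,z))-x\|.
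\]

For finite bounds, Lapucci, Liuzzi, Lucidi and Mansueto \cite{LLLM} proposed the \texttt{G-DFL} framework, which alternates searches along primitive directions in $z$ with gradient-based steps in $x$. Their best numerical results come from several consecutive steps of \texttt{L-BFGS-B} \cite{BLNZ}. Their theory, however, rests on the first of these steps alone: with an empty memory, it is a projected gradient step \cite[App.~A]{LLLM}. The guarantee thus comes from restarting the solver. This raises the question of what \texttt{L-BFGS-B} guarantees when it is allowed to keep its memory.

The paper \cite{BLNZ} contains no convergence theorem. For unconstrained limited memory BFGS, the classical result requires uniform convexity \cite{LN}. Without convexity and without safeguards, BFGS-type methods may fail \cite{Dai,Diao}. Nonconvex guarantees are available for modified methods, which keep the matrices well conditioned by also bounding the curvature of the correction pairs from below \cite{LF,Mannel,Li}. Complexity bounds for full BFGS on convex functions are given in \cite{JJM,DJYZ}.

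The original \texttt{L-BFGS-B} imposes no such lower bound. It stores a pair $(s,y)$ whenever
\begin{equation}\label{eq:test}
s^\top y>\|y\|^2/M,
\end{equation}
where $1/M$ is a small constant, and otherwise leaves the memory unchanged. This test was introduced to preserve positive definiteness, and it allows matrices arbitrarily close to singular. We show that it is nevertheless enough for convergence. Let $\chi_k$ be the value of $\chi$ at iteration $k$, let $N_\eps$ be the first $k$ with $\chi_k<\eps$, and let $p$ be the memory size. Our results are as follows.

\begin{center}
\begin{tabular}{llll}
\toprule
Bounds on $x$ & Convergence ($p\ge1$) & Worst-case $N_\eps$ & Propositions\\
\midrule
all finite & $\lim\chi_k=0$ & $\Theta(\eps^{-4})$, for $p\ge2$ & \ref{prop:box}, \ref{prop:lowbox}\\
all infinite & $\liminf\chi_k=0$ & $\eps^{-\Theta(p\log p)}$, for $p\ge6$ & \ref{prop:main}, \ref{prop:free}, \ref{prop:lowfree}\\
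both kinds & $\liminf\chi_k=0$ & unbounded, for $p\ge2$ & \ref{prop:main}, \ref{prop:lowmixed}\\
\bottomrule
\end{tabular}
\end{center}

\noindent The last column refers to Lipschitz gradients. The Lipschitz constant, the initial gap and the diameter of $\mathcal L$ (of $\Omega_x$, in the first row) are bounded by sufficiently large constants depending on $p$ and $M$. The dimension is arbitrary, and any stepsize satisfying the line search conditions may be taken.

Thus restarts are not needed for convergence, but they matter for complexity: in all three cases the method can be much slower than projected gradient, which needs $O(\eps^{-2})$ iterations. We also show that emptying the memory after an unsuitable pair gives $O(\eps^{-4}\log(1/\eps))$ for all kinds of bounds. To the best of our knowledge, the results in the table are new, although the upper bound in the first row follows quickly from classical estimates for the Cauchy point \cite{CGT88}.

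The main difficulty lies with infinite bounds, where nothing limits the length of the search direction. We use a determinant argument, an idea due to Powell \cite{Powell} and developed in \cite{BN}. For full BFGS, the determinant of the quasi-Newton matrix changes by a known factor at each step. This is lost when old pairs are dropped and the initial matrix is rescaled. We therefore introduce a family of auxiliary matrices whose determinants can be followed through both operations.

The paper is structured as follows. Section~\ref{sec:prelim} recalls the notion of stationarity and the \texttt{L-BFGS-B} direction, and Section~\ref{sec:algo} states the algorithm. Section~\ref{sec:conv} proves convergence and the upper bounds. Section~\ref{sec:ex} contains the matching examples, and Section~\ref{sec:concl} some closing remarks. Appendix~\ref{app} proves the estimate for the Cauchy point.

\section{Preliminaries}\label{sec:prelim}
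We use the following notion of solution for problem \eqref{eq:prob}.

\begin{definition}[{\cite[Sec.~2]{LLLM}}]
An integer vector is \emph{primitive} if its entries have greatest common divisor $1$. A \emph{neighbor} of $z\in\Omega_z$ is a point $z'\in\Omega_z$ with $z'-z$ primitive. A point $(x,z)\in\Omega$ is \emph{stationary w.r.t.\ the continuous variables} if $\chi(x,z)=0$. It is \emph{stationary} if, in addition, $f(x,z)\le f(x,z')$ for every neighbor $z'$ of $z$.
\end{definition}

The \emph{memory} of \texttt{L-BFGS-B} is a list of $r\le p$ pairs $(s_i,y_i)$ satisfying \eqref{eq:test}, ordered from oldest to newest. The index $i$ denotes a position in this list, whereas $k$ will denote an iteration. We assume $M>4$; in \cite{BLNZ}, $1/M=2.2\cdot10^{-16}$. We set
\[
\delta_i=s_i^\top y_i,\qquad \theta_i=\frac{\|y_i\|^2}{\delta_i}\in(0,M),\qquad P_i=I-\frac{s_iy_i^\top}{\delta_i}.
\]
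The \emph{scaling} is $\theta=\theta_r$, or $\theta=1$ if the memory is empty. The matrix $H$ is obtained from $\theta^{-1}I$ by the updates $H\leftarrow P_iHP_i^\top+s_is_i^\top/\delta_i$, for $i=1,\dots,r$, and $B=H^{-1}$. We call $w_i=P_r\cdots P_{i+1}s_i$ the $i$-th \emph{transported step}. Unrolling the recursion \cite{Nocedal}, we get
\begin{equation}\label{eq:H}
H=\theta^{-1}ZZ^\top+\sum_{i=1}^r\frac{w_iw_i^\top}{\delta_i},\qquad
Z=P_r\cdots P_1=I-\sum_{i=1}^r\frac{w_iy_i^\top}{\delta_i}.
\end{equation}
The matrix $B$ is positive definite and satisfies $Bs_r=y_r$. Each update subtracts a positive semidefinite matrix from $B$ and adds $y_iy_i^\top/\delta_i$. Hence
\begin{equation}\label{eq:beta}
\|B\|\le\beta:=(p+1)M.
\end{equation}

At a point $x\in\Omega_x$ with gradient $g$, the method uses the model $q(d)=g^\top d+\frac12d^\top Bd$ as follows.
\begin{enumerate}[(i)]
\item The \emph{Cauchy point} $x^c$ is the first local minimizer of $q(\cdot-x)$ along the path $\Pi(x-tg)$, $t\ge0$.
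\item The variables that are at a bound in $x^c$ are fixed. The model is minimized over the others, ignoring their bounds, which gives $\tilde x$.
\item The direction is $d=\hat x-x$, where $\hat x$ is the last feasible point of the segment from $x^c$ to $\tilde x$.
\end{enumerate}
Since $q$ is convex, $q(d)\le q(x^c-x)$. Section~\ref{sec:conv} uses only this inequality and the feasibility of $\hat x$, so it also covers inexact minimization in (ii).

\begin{lemma}\label{lem:cauchy}
If $\chi=\|\Pi(x-g)-x\|>0$, then $q(x^c-x)\le-\chi^2/(5\beta)$. Consequently,
\begin{equation}\label{eq:dir}
-g^\top d\ge\frac{\chi^2}{5\beta},\qquad d^\top Bd\le 2|g^\top d|.
\end{equation}
\end{lemma}
Estimates of this type go back to \cite{CGT88}. A proof with the stated constant is given in Appendix~\ref{app}.

\section{The Algorithmic Framework}\label{sec:algo}
We fix $0<c_1\le\frac12$ and $c_1<c_2<1$. Given a direction $d_k$ at $(x_k,z_k)$, with $g_k=\nabla_xf(x_k,z_k)$, let $\bar\alpha_k\in[1,\infty]$ be the largest feasible stepsize. A finite stepsize $0<\alpha_k\le\bar\alpha_k$ is \emph{admissible} if
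\begin{equation}\label{eq:armijo}
f(x_k+\alpha_kd_k,z_k)\le f(x_k,z_k)+c_1\alpha_kg_k^\top d_k
\end{equation}
and either $\alpha_k=\bar\alpha_k$ or
\begin{equation}\label{eq:wolfe}
\nabla_xf(x_k+\alpha_kd_k,z_k)^\top d_k\ge c_2\,g_k^\top d_k.
\end{equation}
In particular, all strong Wolfe stepsizes are admissible. The scheme we analyze is Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{\texttt{L-BFGS-B} with intermediate moves}\label{alg}
\textbf{Input:} $(x_0,z_0)\in\Omega$, $p\ge1$, an empty memory\\
\For{$k=0,1,\ldots$}{
Let $g_k=\nabla_xf(x_k,z_k)$, $\chi_k=\chi(x_k,z_k)$ and $d_k=s_k=0$\\
\If{$\chi_k>0$}{
Compute $d_k$ by (i)--(iii), with the matrix $B_k$ given by the memory\\
Choose an admissible $\alpha_k$; set $s_k=\alpha_kd_k$ and $y_k=\nabla_xf(x_k+s_k,z_k)-g_k$\\
If $(s_k,y_k)$ satisfies \eqref{eq:test}, store it, and drop the oldest pair if there are more than $p$\label{line:store}
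}
Choose $(x_{k+1},z_{k+1})\in\Omega$ with $f(x_{k+1},z_{k+1})\le f(x_k+s_k,z_k)$\label{line:move}
}
\end{algorithm}

With $m=0$ and $x_{k+1}=x_k+s_k$, this is the method of \cite{BLNZ}, which we call \emph{plain} \texttt{L-BFGS-B}. In general, step~\ref{line:move} may contain any monotone search, such as the discrete search of \texttt{G-DFL}. The memory is kept when $z$ changes, so it may contain pairs from different functions $f(\cdot,z)$.

\begin{remark}
An admissible stepsize always exists. By the compactness of $\mathcal L$, the function $\alpha\mapsto f(x_k+\alpha d_k,z_k)-c_1\alpha g_k^\top d_k$ has a minimizer over the feasible $\alpha\ge0$. This minimizer is positive and satisfies \eqref{eq:armijo}. Unless it equals $\bar\alpha_k$, the derivative vanishes there, which gives \eqref{eq:wolfe}.
\end{remark}

\begin{remark}
The Fortran code \cite{ZBLN} replaces \eqref{eq:test} by a comparison of $s^\top y$ with $-g^\top s$. Its revision \cite{MN} also modifies (iii) by a projection. Our results concern the algorithm of \cite{BLNZ} and do not cover these changes.
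\end{remark}

\section{Convergence Analysis}\label{sec:conv}
Let $D$ be the diameter of $\mathcal L$, let $\Delta=f(x_0,z_0)-\min_\Omega f$, and set $\sigma_k=-g_k^\top s_k$. By \eqref{eq:armijo} and step~\ref{line:move},
\begin{equation}\label{eq:sum}
\|s_k\|\le D,\qquad \sum_k\sigma_k\le\Delta/c_1.
\end{equation}
For the complexity bounds, and only for these, we assume that each $\nabla_xf(\cdot,z)$ is $L$-Lipschitz on the level set. In that case \eqref{eq:wolfe} implies
\begin{equation}\label{eq:alpha}
\alpha_k\ge\frac{(1-c_2)|g_k^\top d_k|}{L\|d_k\|^2}\ge\frac{1-c_2}{2L\|B_k^{-1}\|},
\end{equation}
where the second inequality follows from \eqref{eq:dir}. We first deal with bounded directions.

\begin{lemma}\label{lem:bounded}
If $\{d_k\}$ is bounded, then $\chi_k\to0$.
\end{lemma}
\begin{proof}
Suppose that $\chi_k\ge\eps>0$ along a subsequence. There, $|g_k^\top d_k|\ge\eps^2/(5\beta)$ and $\sigma_k\to0$, so that $\alpha_k\to0$ and $s_k\to0$. Since $\nabla_xf$ is uniformly continuous on $\mathcal L$, we get $y_k^\top d_k\to0$. On the other hand, $\alpha_k<1\le\bar\alpha_k$ eventually. Then \eqref{eq:wolfe} holds and gives $y_k^\top d_k\ge(1-c_2)\eps^2/(5\beta)$, a contradiction.
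\end{proof}

\begin{proposition}\label{prop:box}
Let $\Omega_x$ have finite diameter $D_x$. Then Algorithm~\ref{alg} satisfies $\chi_k\to0$. If the gradients are $L$-Lipschitz, then
\[
N_\eps\le\frac{\Delta}{c_1}\max\left\{\frac{5\beta}{\eps^2},\ \frac{25\beta^2LD_x^2}{(1-c_2)\eps^4}\right\}.
\]
\end{proposition}
\begin{proof}
We have $\|d_k\|\le D_x$, so Lemma~\ref{lem:bounded} applies. If $\chi_k\ge\eps$, then $\sigma_k\ge\alpha_k\eps^2/(5\beta)$. Either $\alpha_k\ge1$ or, by \eqref{eq:alpha}, $\alpha_k\ge(1-c_2)\eps^2/(5\beta LD_x^2)$. The bound follows from \eqref{eq:sum}.
\end{proof}

\begin{remark}
By \eqref{eq:dir} and $\|d_k\|\le D_x$, on a bounded box the whole sequence of directions is gradient-related in the sense of \cite[Sec.~4]{LLLM}, whatever the memory contains.
\end{remark}

We now allow infinite bounds. To a memory and a number $\tau\in(0,M]$ we associate
\[
G(\tau)=I+\sum_{i=1}^r(\theta_i+\tau)\frac{w_iw_i^\top}{\delta_i},\qquad
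U(\tau)=\max\{1,\tau/\theta\}\,\det G(\tau)\ \ge1.
\]
The matrix $G(\tau)$ does not involve the scaling $\theta$ as a factor, and dropping the oldest pair can only decrease it. A subscript $+$ will denote quantities after a new pair has been stored.

\begin{lemma}\label{lem:det}
For every memory and every $\tau\in(0,M]$,
\begin{equation}\label{eq:major}
H\preceq\frac{p+1}{\min\{\theta,\tau\}}\,G(\tau).
\end{equation}
If a pair $(s,y)$ is stored, with $\delta=s^\top y$ and $\theta_+=\|y\|^2/\delta$, then
\begin{equation}\label{eq:det}
\det G_+(\tau)\le\frac{2\theta_++\tau}{\delta}\,\bigl(s^\top G(\tau)^{-1}s\bigr)\det G(\tau).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:H} and the Cauchy--Schwarz inequality, for every $v$,
\[
\|Z^\top v\|^2\le(p+1)\Bigl(\|v\|^2+\sum_i\theta_i\frac{(w_i^\top v)^2}{\delta_i}\Bigr).
\]
Substituting in the expression of $H$, we obtain \eqref{eq:major}.

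For \eqref{eq:det}, we may suppose that no pair is dropped. We omit $\tau$ and let $P=I-sy^\top/\delta$. The old transported steps are multiplied by $P$, so that
\[
G_+=I+P(G-I)P^\top+(\theta_++\tau)ss^\top/\delta.
\]
Let the columns of $V$ be an orthonormal basis of $s^\perp$, and let $W=[\,V,\ y/\delta\,]$. Then $|\det W|=1/\|s\|$, $P^\top V=V$ and $P^\top y=0$. The diagonal blocks of $W^\top G_+W$ are therefore $V^\top GV$ and $(2\theta_++\tau)/\delta$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Hence
\[
\frac{\det G_+}{\|s\|^2}\le\frac{2\theta_++\tau}{\delta}\det(V^\top GV).
\]
By the cofactor formula, $\det(V^\top GV)=(s^\top G^{-1}s)\det G/\|s\|^2$, and \eqref{eq:det} follows.
\end{proof}

Our potential combines two values of $\tau$. For $t\in(0,1]$ and $0<\eps\le MD$, we define
\[
\Phi(t)=U(M)\,U(Mt)\ge1,\qquad \rho_k=\frac{(1-c_2)\sigma_k}{MD^2},\qquad
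Q=\frac{10\beta^2D^2}{(1-c_2)^2\eps^2},\qquad A=9Q^2.
\]
Note that $Q\ge1$, and that $\Phi(t)\le M^2$ for the empty memory. The next lemma shows that a stored step with little progress reduces the potential.

\begin{lemma}\label{lem:pot}
Let $0<\eps\le MD$. Suppose that, at iteration $k$, we have $\chi_k\ge\eps$, condition \eqref{eq:wolfe} holds and the pair is stored. Then, for all $t\in(0,1]$,
\[
\Phi_+(t)\le A\,\Phi(t),\qquad\text{and}\qquad \Phi_+(t)\le At\,\Phi(t)\quad\text{if }\rho_k\le t.
\]
\end{lemma}
\begin{proof}
We omit the index $k$ and set $b=(p+1)s^\top Bs$. By \eqref{eq:dir}, $s^\top Bs\le2\sigma^2/|g^\top d|\le10\beta\sigma^2/\eps^2$. By \eqref{eq:wolfe}, $\delta\ge(1-c_2)\sigma$. Thus
\begin{equation}\label{eq:b}
b\le Q\rho^2MD^2,\qquad \delta\ge\rho MD^2,\qquad bMD^2/\delta^2\le Q.
\end{equation}
From $G(\tau)\succeq I$ and \eqref{eq:major} we have
\[
\frac{s^\top G(\tau)^{-1}s}{\max\{1,\tau/\theta\}}\le\min\Bigl\{D^2,\frac b\tau\Bigr\}.
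\]
Hence \eqref{eq:det} gives
\begin{equation}\label{eq:U}
\frac{U_+(\tau)}{U(\tau)}\le
\begin{cases}
\dfrac{3\theta_+}{\delta}\min\{D^2,b/\tau\}&\text{if }\theta_+\ge\tau,\\[2ex]
\dfrac{3b\tau}{\delta\theta_+}&\text{if }\theta_+<\tau.
\end{cases}
\end{equation}
For $\tau=M$ the second case applies. We multiply this bound by the one for $\tau=Mt$.

If $\theta_+\ge Mt$, the factor $\theta_+$ cancels, and \eqref{eq:b} yields
\[
\frac{\Phi_+(t)}{\Phi(t)}\le\frac{9bM}{\delta^2}\min\Bigl\{D^2,\frac b{Mt}\Bigr\}\le9Q\min\Bigl\{1,\frac{Q\rho^2}{t}\Bigr\}.
\]
If $\theta_+<Mt$, we use $\delta\theta_+=\|y\|^2\ge\delta^2/D^2$ and get
\[
\frac{\Phi_+(t)}{\Phi(t)}\le\frac{9b^2M^2t}{(\delta\theta_+)^2}\le9\Bigl(\frac{bMD^2}{\delta^2}\Bigr)^2t\le9Q^2t.
\]
Both claims hold in either case.
\end{proof}

We can now prove the main convergence result.

\begin{proposition}\label{prop:main}
Let each $f(\cdot,z)$ be continuously differentiable and let $\mathcal L$ be compact. For arbitrary bounds and every $p\ge1$, Algorithm~\ref{alg} satisfies $\liminf_{k\to\infty}\chi_k=0$. In particular, $\{(x_k,z_k)\}$ has a limit point that is stationary w.r.t.\ the continuous variables.
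\end{proposition}
\begin{proof}
Suppose by contradiction that $\chi_k\ge\eps>0$ for all large $k$. We may take $\eps\le MD$. Since $\sigma_k\to0$, \eqref{eq:dir} gives $\alpha_k\to0$. Thus, for all large $k$, condition \eqref{eq:wolfe} holds and $\rho_k\le t:=1/(2A)$.

From then on, by Lemma~\ref{lem:pot}, each stored pair at least halves $\Phi(t)$, while a rejected pair leaves it unchanged. Since $\Phi(t)\ge1$, only finitely many pairs are stored. So $B_k$ is eventually a fixed matrix $B$, and \eqref{eq:dir} gives $\|d_k\|\le2\|B^{-1}\|\|g_k\|$. The directions are then bounded, which contradicts Lemma~\ref{lem:bounded}. The last claim follows from the compactness of $\mathcal L$ and the continuity of $\chi(\cdot,z)$.
\end{proof}

To obtain stationarity in $z$ as well, we add a thresholded poll in the spirit of \cite{LLLM}. We start from some $\xi>0$. Whenever $\chi_k\le\xi$, we look for a neighbor $z'$ of $z_k$ with $f(x_k,z')\le f(x_k,z_k)-\xi$. If there is one, step~\ref{line:move} must also satisfy $f(x_{k+1},z_{k+1})\le f(x_k,z')$. If there is none, $\xi$ is halved. Let $\mathcal K$ be the set of iterations at which $\xi$ is halved.

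\begin{proposition}\label{prop:mixed}
Under the assumptions of Proposition~\ref{prop:main} and with the above poll, $\mathcal K$ is infinite. The sequence $\{(x_k,z_k)\}_{k\in\mathcal K}$ has limit points, and all of them are stationary for problem \eqref{eq:prob}.
\end{proposition}
\begin{proof}
If $\mathcal K$ were finite, $\xi$ would be eventually constant. By Proposition~\ref{prop:main} there would be infinitely many successful polls, each reducing $f$ by at least $\xi$, which is impossible. Hence $\xi\to0$. For $k\in\mathcal K$ we have $\chi_k\le\xi$ and $f(x_k,z')>f(x_k,z_k)-\xi$ for all neighbors $z'$ of $z_k$. Convergent subsequences exist by compactness, and along them $z_k$ is eventually constant. It remains to take limits.
\end{proof}

We turn to complexity. Lemma~\ref{lem:pot} says nothing about rejected iterations, during which a poor matrix may be used for a long time. We therefore need to control every single matrix. This is possible when \eqref{eq:wolfe} always holds, by using the potential at about $\log p$ values of $t$ at once.

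\begin{proposition}\label{prop:free}
Let $\Omega_x=\R^n$ and $0<\eps\le MD$. Let $J=O(\log(p+1))$ be the least positive integer with $2^J\ge p(J+2)$. Then Algorithm~\ref{alg} satisfies
\[
\|B_k^{-1}\|\le\beta A^{4p(J+3)}\qquad\text{for all }k\le N_\eps.
\]
If the gradients are $L$-Lipschitz, then
\[
N_\eps\le\frac{10\beta^2L\Delta}{c_1(1-c_2)\eps^2}\,A^{4p(J+3)}=O\bigl(\eps^{-16p(J+3)-2}\bigr).
\]
\end{proposition}
\begin{proof}
Here $\bar\alpha_k=\infty$, so Lemma~\ref{lem:pot} applies to every pair stored before iteration $N_\eps$. We number these pairs $j=0,1,\ldots$, write $\delta_j$ and $\rho_j$ for their values, and set $a_j=\log_A(1/\rho_j)$. A stored pair satisfies
\begin{equation}\label{eq:chain}
\rho MD^2\le\delta\le\theta_+D^2<MD^2,
\end{equation}
so $a_j>0$. Let $\Phi_j$ be the potential after $j$ pairs have been stored, and define
\[
\Psi_j=\frac1J\sum_{\ell=1}^J\log_A\Phi_j\bigl(A^{-2^\ell}\bigr)\ge0,\qquad S_j=a_{j-p}+\dots+a_{j-1}\quad(j\ge p).
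\]
We bound $\Psi_j$ in two ways, one useful for large $S_j$ and one for small $S_j$.

First, Lemma~\ref{lem:pot} gives
\[
\Psi_{j+1}\le\Psi_j+1-\frac1J\sum_{1\le\ell\le J,\ 2^\ell\le a_j}2^\ell .
\]
The last sum is at least $\min\{a_j,2^J\}-2$. Adding $p$ consecutive inequalities, we obtain
\begin{equation}\label{eq:drift}
\Psi_j\le\Psi_{j-p}+\frac{p(J+2)-\min\{S_j,2^J\}}{J}.
\end{equation}

Second, for $j\ge p$ the memory consists of the pairs $j-p,\dots,j-1$. We can rebuild it from the empty memory, applying \eqref{eq:det} with $s^\top G^{-1}s\le D^2$ each time. By \eqref{eq:chain}, for every $\tau\le M$,
\[
\det G(\tau)\le\prod_{i=j-p}^{j-1}\frac{3MD^2}{\delta_i}\le3^pA^{S_j},\qquad
\max\{1,\tau/\theta\}\le\frac1{\rho_{j-1}}\le A^{S_j}.
\]
Since $A\ge3$, it follows that
\begin{equation}\label{eq:window}
\Psi_j\le4(S_j+p).
\end{equation}

If $S_j\ge p(J+2)$, then $\Psi_j\le\Psi_{j-p}$ by \eqref{eq:drift} and the choice of $J$. Otherwise, $\Psi_j\le4p(J+3)$ by \eqref{eq:window}. For $j<p$ we have $\Psi_j\le\Psi_0+p$. By induction, $\Psi_j\le\Psi_0+4p(J+3)$ for all $j$.

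Now, $U(M)\le\Phi(t)$ for all $t$, and $A^{\Psi_0}\le M^2$. Thus $U(M)\le M^2A^{4p(J+3)}$ throughout. Since $G(M)\succeq I$, its norm is at most its determinant. By \eqref{eq:major},
\[
\|H\|\le\frac{p+1}{\theta}\det G(M)=\frac{p+1}{M}\,U(M)\le\beta A^{4p(J+3)}.
\]
Finally, \eqref{eq:dir} and \eqref{eq:alpha} give $\sigma_k\ge(1-c_2)\eps^2/(10\beta L\|B_k^{-1}\|)$ for $k<N_\eps$, and we conclude by \eqref{eq:sum}.
\end{proof}

A small change to the method removes the dependence of the exponent on $p$, for all kinds of bounds.

\begin{proposition}\label{prop:reset}
Let the gradients be $L$-Lipschitz. Modify step~\ref{line:store} so that the memory is emptied whenever \eqref{eq:test} or \eqref{eq:wolfe} fails. Then, for arbitrary bounds, $N_\eps=O(\eps^{-4}\log(1/\eps))$ as $\eps\to0$. The constant depends only on $p,M,L,\Delta,D,c_1,c_2$, and polynomially on $p$.
\end{proposition}
\begin{proof}
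We consider the iterations $k<N_\eps$ and set $t=1/(2A)$. Let $n_1$ be the number of those that start with an empty memory. For these, $B_k=I$, so that $\sigma_k\ge\min\{1,(1-c_2)/(2L)\}\,\eps^2/(5\beta)$. Hence $n_1=O(\beta\eps^{-2})$. The memory is emptied at most $n_1$ times.

All other iterations store a pair satisfying \eqref{eq:wolfe}. By \eqref{eq:sum}, the number of those with $\rho_k>t$ is $n_2\le2A\Delta/(c_1MD^2)=O(\beta^4\eps^{-4})$. Each of them multiplies $\Phi(t)$ by at most $A$, and each of the remaining $n_3$ at least halves it. Since $\Phi(t)\ge1$ always, and $\Phi(t)\le M^2$ for the empty memory, we get $n_3\le2n_1\log_2M+n_2\log_2A$. The claim follows from $N_\eps\le n_1+n_2+n_3$.
\end{proof}

\section{Worst-Case Examples}\label{sec:ex}
In this section we consider plain \texttt{L-BFGS-B}, with exact minimization in (ii). Each example has two phases. A few steps first build an ill-conditioned matrix. The iterates then enter a region where $f$ is quadratic and all pairs are rejected.

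Except for one step that ends on a bound, every step ends at a zero of the directional derivative. It therefore satisfies the strong Wolfe curvature condition for any $c_2$. We choose among admissible stepsizes, and we do not claim that a particular line search routine would return them. As in \cite{CGT10}, we prescribe the iterates first and interpolate afterwards.

\begin{lemma}\label{lem:patch}
Let $x_0,\dots,x_N\in\R^n$ have mutual distances at least $1$. Suppose that $\|g_k\|\le\Gamma$ for $k\le N$, and that $\|x_{k+1}-x_k\|\le\Gamma$ and $g_k^\top(x_{k+1}-x_k)<0$ for $k<N$. Let $E$ be symmetric with $\|E\|\le M$. Then there is $f\in C^\infty(\R^n)$ such that:
\begin{enumerate}[(i)]
\item $\nabla f(x_k)=g_k$, and each step from $x_k$ to $x_{k+1}$ satisfies \eqref{eq:armijo};
\item $f$ is quadratic with Hessian $E$ on the ball of radius $1/4$ around $x_N$;
\item $\mathcal L$ is compact, and $L$, $\Delta$ and $D$ are bounded in terms of $N$, $\Gamma$ and $M$ only.
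\end{enumerate}
\end{lemma}
\begin{proof}
Let $f_0=0$ and $f_{k+1}=f_k+g_k^\top(x_{k+1}-x_k)$. Let $h_k(x)=f_k+g_k^\top(x-x_k)$, adding the term $\frac12(x-x_N)^\top E(x-x_N)$ when $k=N$. Fix a smooth function $\omega:\R\to[0,1]$, equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/4,\infty)$. We set
\[
f(x)=1+\sum_{k=0}^N\omega(\|x-x_k\|^2)\,(h_k(x)-1).
\]
The summands vanish outside disjoint open balls of radius $1/2$. This gives (i), (ii) and the claims on $\mathcal L$ and $D$. The values and the first two derivatives of each summand are bounded in terms of $N$, $\Gamma$ and $M$, which gives the rest of (iii).
\end{proof}

The next lemma is the classical zigzag of steepest descent \cite{Akaike}. Here the ill-conditioning comes from the method, while the function is perfectly conditioned.

\begin{lemma}\label{lem:zigzag}
Suppose that the method reaches $x_N$, and that each variable either has no finite bound or is at a bound. Let the restriction of $B$ to the variables of the first kind have orthonormal eigenvectors $v_1,v_2$ with eigenvalues $\lambda$ and $K\lambda$, where $K>1$. In Lemma~\ref{lem:patch}, take $E=MI$ and let $g_N$ be parallel to $v_1+\sqrt Kv_2$, with norm $M/8$. Then the run can be continued with $\chi_k\ge1/6$ for at least $(K-1)/2$ iterations.
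\end{lemma}
\begin{proof}
The variables at a bound have zero gradient and stay fixed. We take the exact minimizing steps of the quadratic, which satisfy \eqref{eq:armijo} because $c_1\le\frac12$. The iterates stay within $1/8$ of its minimizer $x_N-g_N/M$, hence within $1/4$ of $x_N$. Every pair has $y=Ms$ and is rejected.

In the basis $v_1,v_2$, a gradient $(\pm1,\sqrt K)$ gives a direction parallel to $(\pm K,\sqrt K)$. The next gradient is
\[
(\pm1,\sqrt K)-\frac2{K+1}(\pm K,\sqrt K)=\frac{K-1}{K+1}(\mp1,\sqrt K).
\]
Since $\ln\frac{K+1}{K-1}\le\frac2{K-1}$, after $j\le(K-1)/2$ steps the norm is at least $(M/8)\exp(-1)>1/6$.
\end{proof}

\subsection{Problems without Bounds}
We show that the order $p\log p$ of the exponent in Proposition~\ref{prop:free} is exact.

\begin{proposition}\label{prop:lowfree}
Let $p\ge6$ and $0<\eps\le1/6$. There are $n=O(p\log p)$, a function $f\in C^\infty(\R^n)$ with $L$, $\Delta$ and $D$ bounded in terms of $p$ and $M$ only, and a run of plain \texttt{L-BFGS-B} on $\Omega_x=\R^n$ such that
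\[
N_\eps\ge\tfrac12\bigl(\eps^{-\frac p{48}\log_2(p/3)}-1\bigr).
\]
\end{proposition}
\begin{proof}
Given a memory with matrix $B$, we call a pair $(s,y)$ \emph{attainable} if
\[
1\le\|s\|\le2,\qquad 0<\delta=s^\top y\le1,\qquad \|y\|^2\le2\delta,
\]
and the vector $g=-(\delta/s^\top Bs)\,Bs$ satisfies $\eps\le\|g\|\le\sqrt\beta$ and $\|g+y\|\ge\eps$. We first build an ill-conditioned matrix from a sequence of attainable pairs. We then show that a run can store exactly these pairs.

\smallskip\noindent\emph{Step 1: four moves.}
A coordinate vector $e$ is \emph{fresh} if all pairs chosen so far vanish in that coordinate. In that case $Be=\theta e$. A unit vector $v$ is a \emph{token of depth $T$} if some pair $i$ in the memory, called its \emph{root}, has $w_i$ parallel to $v$ and $\|w_i\|^2/\delta_i\ge\eps^{-T}$. By \eqref{eq:H}, $H\succeq\eps^{-T}vv^\top$, and so
\[
v^\top Bv\le\eps^T.
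\]
Storing a pair with $y^\top v=0$ preserves the token, provided that its root is not dropped. Below, $P=I-sy^\top/\delta$ refers to the new pair.

\emph{Anchor.} For fresh $e,e'$, take $(s,y)=(e,e+e')$. Here $g=-e$ and $g+y=e'$, so the pair is attainable. The vector $e$ may be used as a token of depth $0$. Alternatively, it may be kept as an \emph{anchor}. As long as the pair is in the memory and no other pair involves $e$ or $e'$, these two coordinates form a diagonal block of $B$, and $Be=e+e'$.

\emph{Charge.} For a token $v$ of depth $T$ and a fresh $e$, take $(s,y)=(e,\eps e+\sqrt\eps\,v)$. Here $g=-\eps e$ and $g+y=\sqrt\eps\,v$, so the pair is attainable. Since $Pv=v-\eps^{-1/2}e$, the token $v$ is replaced by the token $Pv/\|Pv\|$, of depth $T+1$ and with the same root.

The other two moves consume an anchor $e$ and a unit vector $u$, supported away from $e$ and $e'$, with $u^\top Bu\le\kappa^2$, where $\kappa=\eps^{T/2}\le1$. Both take $s=u+\kappa e$, and a vector $y\perp e$ with $\delta=\kappa$ and $\|y\|^2\le2\kappa$. From $Be=e+e'$ we get
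\[
e^\top Bs=\kappa,\qquad \kappa^2\le s^\top Bs\le2\kappa^2.
\]
Hence $|e^\top g|=|e^\top(g+y)|\ge\frac12$. Moreover, $\|Bs\|^2\le\beta s^\top Bs$ gives $\|g\|\le\sqrt\beta$. Such a pair is therefore attainable.

\emph{Renew.} Take $y=\kappa u$. Then $s/\|s\|$ is a token of depth $T/2$, whose root is the new pair. Furthermore, the new scaling is $\theta=\eps^{T/2}$.

\emph{Merge.} For a token $v$ of depth $T'$, supported away from $u$, $e$ and $e'$, take $y=\kappa u+\sqrt\kappa\,v$. Since $Pv=v-\kappa^{-1/2}s$, the token $v$ is replaced by one of depth $T'+T/2$, with the same root.

Each move will involve only fresh coordinates and the tokens and anchors that it consumes. So the unused tokens and anchors keep disjoint supports and are not affected.

\smallskip\noindent\emph{Step 2: accumulating depth.}
A token of depth $2^\ell$, with $\ell\ge1$, can be \emph{split} as follows. We create $\ell$ anchors and then renew the token. This gives a token of depth $2^{\ell-1}$ and the scaling $\eps^{2^{\ell-1}}$. Every fresh $u$ now satisfies $u^\top Bu=\eps^{2^{\ell-1}}$, so we can renew such a $u$ at once, and so on. With $2\ell$ pairs in all, we obtain tokens of depths $2^{\ell-1},\dots,2,1$. They have new roots, and their total depth is $2^\ell-1$.

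Let $h=\lfloor\log_2(p/6)\rfloor$. We work in rounds, starting with no tokens. In each round we abandon the inherited tokens of depth $1$ and split all the other inherited tokens. We then create one token of depth $2^h$, by one anchor move and $2^h$ charges.

After a round there is one token of depth $2^h$. For $\ell<h$, the number of tokens of depth $2^\ell$ equals the number of deeper tokens after the previous round. By induction, it is at most $2^{h-1-\ell}$, with equality from round $h-\ell+1$ on. After $h+1$ rounds we thus have $2^h$ tokens, of total depth $(h+2)2^{h-1}$. In a final round we merge them into one, creating an anchor for each merge. The resulting depth is
\[
T\ge(h+2)2^{h-2}\ge\frac p{48}\log_2\frac p3.
\]

Every round uses fewer than $3\cdot2^h\le p/2$ pairs. A root or an anchor is needed at most until the end of the round after its creation, so none is dropped too early. The total number $N$ of pairs and the number of coordinates used are $O(p\log p)$ and independent of $\eps$.

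The last pair comes from a merge or a charge. Thus the final matrix has $\|B\|\ge\|y\|^2/\delta\ge1$, and an eigenvalue at most $\eps^T$. Its condition number is $K\ge\eps^{-T}$.

\smallskip\noindent\emph{Step 3: the run.}
Let $(s^j,y^j)$, $0\le j<N$, be the above pairs, and let $g^j$ be the associated vectors $g$. Let $g^N$ be the gradient prescribed by Lemma~\ref{lem:zigzag} for the extreme eigenvectors of the final matrix. We add $N$ new coordinate vectors $o^0,\dots,o^{N-1}$. They are eigenvectors of all the matrices involved.

Starting from $a^0=0$, we prescribe the following iterates and gradients:
\[
\begin{array}{c|cccc}
\text{point}&a^j&b^j=a^j+s^j&c^j=b^j+3d^j/\|d^j\|&a^{j+1}=c^j+o^j\\\hline
\text{gradient}&g^j&g^j+y^j&-2\beta o^j&g^{j+1}
\end{array}
\]
Here $d^j=-H(g^j+y^j)$, with $H$ the matrix after pair $j$ is stored. It has no component in the added coordinates.

The first of the three steps produces $(s^j,y^j)$, which is stored. The second has $s^\top y\le3\|g^j+y^j\|\le3\beta$, and the third has $s^\top y=2\beta$. Both have $\|y\|^2\ge4\beta^2\ge4M\beta$ and are rejected. Each step is then a positive multiple of the direction $-Hg$ of the method, and is orthogonal to the next gradient. All gradients have norm at least $\eps$.

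The points $a^j,b^j,c^j$ have mutual distances at least $1$, since $1\le\|s^j\|\le2$. Points with different $j$ differ by $1$ in some added coordinate. Lemma~\ref{lem:patch} thus applies with $\Gamma=2\beta$, and Lemma~\ref{lem:zigzag} at $a^N$ concludes the proof.
\end{proof}

\subsection{Problems with Bounds}
A step that ends on a bound need not satisfy \eqref{eq:wolfe}, so it can store an arbitrarily small curvature. Both remaining examples start in this way. Let $p\ge2$ and $0<\eta\le\frac12$. The variables are four scalars and a vector $v$. The second, third and fourth scalars range over $[0,1]$, $[0,2M]$ and $[0,1]$, and the first over $\R$ or $[-3,3]$. For a feasible $v^0$, we prescribe
\[
\begin{array}{ll}
x_0=(-2,\eta,0,0,v^0),&g_0=-e_1+\eta e_2,\\
x_1=(-1,0,0,0,v^0),&g_1=(1-\eta^2)g_0,\\
x_2=(0,0,0,0,v^0),&g_2=-Me_3,\\
x_3=(0,0,2M,0,v^0),&g_3=-Me_4,\\
x_4=(0,0,2M,1,v^0),&g_4\perp e_2,e_3,e_4.
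\end{array}
\]
These points have mutual distances at least $1$, and $\chi_k\ge\frac12$ for $k\le3$. We check that they form a run.
\begin{itemize}
\item At $k=0$, $d_0=-g_0$ and $\alpha_0=\bar\alpha_0=1$. The pair $(s_0,\eta^2s_0)$ is stored, and $B_1=\eta^2I$.
\item At $k=1$, the second variable stays at its bound, and $d_1$ is a positive multiple of $e_1$. We have $s_1^\top y_1<1$ and $\|y_1\|\ge M$, so the pair is rejected.
\item At $k=2$, $d_2$ is a positive multiple of $e_3$. The pair $(2Me_3,\,Me_3-Me_4)$ is stored, and $\theta=1$. Now $B$ is block diagonal, with blocks $\{1,2\}$ and $\{3,4\}$ and the identity on $v$. Its first diagonal entry is $\mu=2\eta^2/(1+\eta^2)$.
\item At $k=3$, the second and third variables are fixed, and $d_3$ is a positive multiple of $e_4$. We have $s_3^\top y_3=M$ and $\|y_3\|\ge M$, so the pair is rejected.
\end{itemize}
The last three steps are orthogonal to the next gradient. From $x_4$ on, variables $2$, $3$ and $4$ will have zero gradient and stay at their bounds. The method then acts on the first variable and on $v$, with the matrix $\operatorname{diag}(\mu,I)$.

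\begin{proposition}\label{prop:lowmixed}
Let $p\ge2$ and $\Omega_x=\R\times[0,1]\times[0,2M]\times[0,1]\times\R$. There are runs of plain \texttt{L-BFGS-B} with $N_{1/6}$ arbitrarily large, on $C^\infty$ functions for which $L$, $\Delta$ and $D$ are bounded in terms of $M$ only.
\end{proposition}
\begin{proof}
We apply Lemmas~\ref{lem:patch} and~\ref{lem:zigzag} at $x_4$, with $K=1/\mu$, and let $\eta\to0$.
\end{proof}

Finally, we show that the exponent in Proposition~\ref{prop:box} is exact.

\begin{proposition}\label{prop:lowbox}
Let $p\ge2$, $0<\eps\le1/192$ and $\nu=\lfloor(48\eps)^{-2}\rfloor$. There are a box in $\R^{\nu+4}$ and a $C^\infty$ function, with $L$, $\Delta$ and $D_x$ bounded in terms of $M$ only, on which a run of plain \texttt{L-BFGS-B} has $N_\eps\ge\nu^2$.
\end{proposition}
\begin{proof}
Let $a=1/(8\sqrt\nu)$, so that $6\eps\le a\le1/32$. The first variable ranges over $[-3,3]$ and $v$ over $[0,a]^\nu$, with $v^0_i=a2^{-i-1}$. We choose $\eta$ so that $\mu\le a^2/1000$. Let $\zeta$ be the first variable plus $a^2/M$. By Lemma~\ref{lem:patch}, we can arrange that, within distance $1/4$ of $x_4$,
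\[
f=\text{const}+\tfrac M2\zeta^2-\tfrac12\|v\|^2.
\]
In this region $\|y\|^2\ge M^2s_\zeta^2\ge Ms^\top y$, so all pairs are rejected.

We call $v_i$ \emph{small} if $v_i<a/3$. We take exact minimizing steps, and claim that the following properties hold as long as $v_\nu$ is small:
\begin{enumerate}[(a)]
\item the small entries form a final segment of $v$, in geometric progression with ratio $\frac12$, and the largest of them is at least $a/6$;
\item $S:=\sum_i\min\{2v_i,a-v_i\}\le7a$;
\item $a^2/144\le M|\zeta|\le4a^2$.
\end{enumerate}
They hold at $x_4$. Together with $a\sqrt\nu=1/8$, they keep the iterates within $1/4$ of $x_4$. We assume them at one iteration and examine the step.

For $t\le2$, the derivative of the model along the projected path is
\[
-(M\zeta)^2(1-\mu t)+(t-1)\sum_{i:\,(1+t)v_i<a}v_i^2.
\]
It is negative for $t\le1$. As $t\uparrow2$, its limit is at least $a^2/36-16a^4>0$. So the Cauchy point has $1<t<2$, and $\zeta$ and all small entries are free there.

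The subspace minimizer sends each free $v_i$ to $2v_i$, which is feasible. It displaces $\zeta$ by $-M\zeta/\mu$, which exceeds $6$ in absolute value. Hence the segment is truncated at a bound of the first variable. The direction $(d_\zeta,d_v)$ thus satisfies
\[
\zeta d_\zeta<0,\qquad 2\le|d_\zeta|\le4,\qquad \min\{v_i,a-v_i\}\le(d_v)_i\le\min\{2v_i,a-v_i\}.
\]
Moreover, $(d_v)_i/v_i$ has the same value, in $[1,2]$, for all small entries.

By (b), $v^\top d_v\le aS\le7a^2$. Since also $\|d_v\|\le1/8$, the exact stepsize is
\[
\alpha=\frac{M|\zeta d_\zeta|+v^\top d_v}{Md_\zeta^2-\|d_v\|^2}\le\frac{23a^2}{3M}\le2a^2,
\]
and it is admissible. At the new point we have $M\zeta_+d_\zeta=v_+^\top d_v\in[a^2/36,\,7a^2]$, which gives (c). The small entries are multiplied by a common factor and no entry decreases, which gives (a).

As for (b), the term of $S$ belonging to a small entry grows by at most $4\alpha v_i$. Any other term decreases by at least $\alpha(a-v_i)/2$. The small entries add up to at most $2a/3$. Therefore
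\[
S_+\le\Bigl(1-\frac\alpha2\Bigr)S+5\alpha\sum_{v_i\text{ small}}v_i\le\Bigl(1-\frac\alpha2\Bigr)7a+\frac{10}3\alpha a\le7a,
\]
and the claim is proved.

While $v_\nu$ is small, (a) gives $\chi_k\ge a/6\ge\eps$. To stop being small, $v_\nu$ must grow by a factor of at least $2^{\nu-1}$. Each iteration multiplies it by at most $1+4a^2=1+1/(16\nu)$. This takes at least $16\nu(\nu-1)\ln2\ge\nu^2$ iterations.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have shown that the original \texttt{L-BFGS-B} method has a stationary limit point on every continuously differentiable problem with a compact initial level set. The result allows arbitrary monotone moves between steps. Hence a mixed-integer scheme based on primitive directions can keep its quasi-Newton memory when the integer variables change.

The worst-case cost depends on the kind of bounds. It is of order $\eps^{-4}$ on bounded boxes, it has an exponent of order $p\log p$ without bounds, and it admits no uniform estimate in the mixed case. In each example, the method is slow because it keeps an ill-conditioned matrix while rejecting the pairs that would correct it. Since the constants involve the large number $M$, these results describe the method in exact arithmetic and do not predict typical running times.

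We have not determined whether every limit point is stationary when some bounds are infinite. It would also be of interest to know how far the lower bounds persist for a specific line search routine.

\appendix
\section{The Cauchy point gives sufficient decrease}\label{app}
We prove Lemma~\ref{lem:cauchy}. Let $r(t)=\Pi(x-tg)-x$. There are breakpoints $t_i\in[0,\infty]$ such that $r_i(t)=-g_i\min\{t,t_i\}$. The function
\[
\varphi(t)=-g^\top r(t)=\sum_ig_i^2\min\{t,t_i\}
\]
is concave and vanishes at $0$. Its right derivative is $\varphi'(t)=\sum_{t_i>t}g_i^2=\|r'(t)\|^2$. Comparing coordinates, we find
\begin{equation}\label{eq:path}
t^2\varphi'(t)\le\|r(t)\|^2\le t\varphi(t).
\end{equation}
By \eqref{eq:beta}, the right derivative of $q(r(t))$ is at most $-\varphi'(t)+\beta\|r(t)\|\sqrt{\varphi'(t)}$.

Let $\hat t$ be the least $t\ge0$ with $\varphi'(t)\le4\beta^2\|r(t)\|^2$. By \eqref{eq:path}, this inequality holds at $\bar t=1/(2\beta)$. It fails at $0$, because $\chi>0$. By right continuity, $\hat t$ exists and $0<\hat t\le\bar t$.

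On $[0,\hat t)$, the right derivative of $q(r(t))$ is at most $-\varphi'(t)/2<0$. So the first local minimizer $t^\star$ satisfies $t^\star\ge\hat t$. It also minimizes $q(r(t))$ on $[0,t^\star]$, since otherwise there would be an earlier local minimizer. Hence
\[
q(x^c-x)\le q(r(\hat t))\le-\varphi(\hat t)/2.
\]

By the definition of $\hat t$ and \eqref{eq:path}, $\varphi'(\hat t)\le4\beta^2\hat t\varphi(\hat t)$. Concavity then gives
\[
\varphi(\bar t)\le\varphi(\hat t)+(\bar t-\hat t)\varphi'(\hat t)\le\bigl(1+4\beta^2\hat t(\bar t-\hat t)\bigr)\varphi(\hat t)\le\tfrac54\varphi(\hat t).
\]
Since $\bar t\le1$, concavity and \eqref{eq:path} also give $\varphi(\bar t)\ge\bar t\varphi(1)\ge\chi^2/(2\beta)$. Combining these inequalities, we obtain $q(x^c-x)\le-\chi^2/(5\beta)$. Both estimates in \eqref{eq:dir} now follow from $g^\top d+\frac12d^\top Bd\le q(x^c-x)$.

\end{document}
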